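# Memory versus Refreshes in LSH Update Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MONGOOSE scheduler decides when to rehash a neuron by comparing its weight vector with a stored copy. We study how much of that copy is needed. A scheduler must keep indexed vectors in $\mathbb R^d$ within distance $\epsilon$ of the current weights for $T$ steps, with error probability at most $\delta$ per neuron and step. It stores $b$ bits per neuron, and it reads the current weights for free. Let $m=\min\{d,\ln(1/\delta)\}$. For $\delta\le1/T$, $T\ge m^2$ and $C\log m\le b\le m/C$, we prove that the drift-plus-variance bound on the number of refreshes must worsen by a factor $\Omega\big((m/b)/\log^3(m/b)\big)$, and that a factor $O(m/b)$ is attainable. For schedulers that never err, $m=d$ and the gap is a single logarithm. The lower bound holds on a Gaussian random walk. The upper bounds do not charge for computation or random bits, and the randomized one assumes that the weights are independent of its seed.

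## Table of Contents

- A. The extra copy in LSH maintenance
- B. Memory lower bound
- C. Schedulers with small memory
- D. Related work
- E. Discussions

## A THE EXTRA COPY IN LSH MAINTENANCE

In this section, we formulate the problem and summarize the answer.

MONGOOSE (Chen et al., 2021) indexes neuron $i$ by a stale vector $v_i$, and rehashes it once the true weight $w_i$ has moved away from $v_i$. Their Theorem B.9 charges this work to the drift and the variance of the training steps. Charging noise by its variance is a large saving. Independent steps of length $\sigma$ take about $\epsilon^2/\sigma^2$ iterations to move a neuron by $\epsilon$, although their lengths add up to $\epsilon$ after only $\epsilon/\sigma$ iterations.

The scheduler pays for this saving with a second copy of the layer. The GPU implementation (their Appendix F) avoids the copy by switching to a heuristic trigger. We ask how far the copy can be compressed while the guarantee is kept.

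**Settings.** A trajectory is a sequence $W^{(0)},\dots,W^{(T)}\in\mathbb R^{n\times d}$ with rows $w_i^{(k)}$. Initially $v_i=w_i^{(0)}$. *Refreshing* neuron $i$ at step $k$ sets $v_i=w_i^{(k)}$. We write $R$ for the total number of refreshes.

**Definition A.1** (Scheduler)**.** *A scheduler with $b\ge1$ bits per neuron has a read-only random seed $\omega$ and a memory $S^{(k)}\in\{0,1\}^{nb}$. It computes $S^{(0)}$ from $(\omega,W^{(0)})$. At step $k\geq 1$, it applies an arbitrary Borel map to $(k,\omega,S^{(k-1)},W^{(k-1)},W^{(k)})$ to obtain*

- *the new memory $S^{(k)}$,*
- *a set of neurons to refresh, and*
- *a pending set $B^{(k)}$ of at most $n/8$ neurons, where $B^{(0)}=\emptyset$.*

*It errs at $(i,k)$ if $i\notin B^{(k)}$ and $\|w_i^{(k)}-v_i\|_2>\epsilon$ after step $k$. It is $\delta$-correct if, for every fixed trajectory and every $(i,k)$, it errs with probability at most $\delta$. It is error-free if it never errs.*

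The memory may be pooled across neurons. The pending set models the short list of outdated neurons that MONGOOSE scans at query time. Anything the scheduler can read about past weights counts as memory.

For a random trajectory, let $\mu_i^{(k)}=\mathbb E[w_i^{(k+1)}-w_i^{(k)}\mid W^{(0)},\dots,W^{(k)}]$. Its total drift and total variance are

$$D=\sum_{i,k}\mathbb E\|\mu_i^{(k)}\|_2,\qquad V=\sum_{i,k}\mathbb E\|w_i^{(k+1)}-w_i^{(k)}-\mu_i^{(k)}\|_2^2 .$$

**Definition A.2** (Overhead)**.** *The overhead of a scheduler is the least $K$ such that $\mathbb E[R]\le K(n+D/\epsilon+V/\epsilon^2)$ for every random trajectory independent of $\omega$.*

Throughout, $m=\min\{d,\ln(1/\delta)\}$ for $\delta$-correct schedulers and $m=d$ for error-free ones. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

**Results.** The best overhead is $m/b$, up to logarithms of that ratio.

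**Theorem A.3** (Memory versus overhead)**.** *Suppose $m\ge2$ and $T\ge m^2$. For $\delta$-correct schedulers, suppose also that $0<\delta\le1/T$.*

1. *If $b\le m/C$, every $\delta$-correct scheduler has overhead $\Omega\big(\frac{m/b}{\log^3(m/b)}\big)$, and every error-free scheduler has overhead $\Omega\big(\frac{d/b}{\log(d/b)}\big)$.*
2. *If $b\ge C\log m$, overhead $O(1+m/b)$ is attainable in both classes.*

*In particular, $\Theta(m)$ bits per neuron are necessary and sufficient for constant overhead.*

So an error-free scheduler can shrink the copy to a constant number of bits per parameter at constant overhead. Any further compression is paid for almost proportionally in refreshes.

## B MEMORY LOWER BOUND

Transport inequalities turn a bound on information into a coupling, and forward–backward martingale decompositions bound the displacement of a Markov chain (Talagrand, 1996; Lyons & Zheng, 1988; Naor et al., 2006). We combine these tools to build a trajectory that travels far while the scheduler's final state is distributed as for a random walk.

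- Section B.1 states the lower bound for every small step size.
- Section B.2 derives it from a lemma on hiding a drift.
- Section B.3 constructs the process behind that lemma.
- Sections B.4 and B.5 bound its corrections and its divergence from a fixed distribution.
- Section B.6 proves the lemma.

### B.1 MAIN RESULT

The *Gaussian walk with step size $\sigma$* has initial weights $w_i^{(0)}\sim\mathcal N(0,\epsilon^2I_d)$ and increments drawn from $\mathcal N(0,\frac{\sigma^2}{d}I_d)$, all independent of each other and of $\omega$. It has $D=0$ and $V=nT\sigma^2$.

**Theorem B.1** (Refresh rate on a Gaussian walk)**.** *Suppose $m\ge Cb$, $0<\sigma\le\epsilon/256$ and $T\ge\epsilon^2/\sigma^2$. Let $p=3$ for $\delta$-correct schedulers and $p=1$ for error-free schedulers. On the Gaussian walk, every such scheduler with $b$ bits per neuron satisfies*

$$\frac{\mathbb E[R]}{nT}\ \ge\ c\cdot\min\left\{\frac{\sigma}{\epsilon},\ \frac{m/b}{\log^p(m/b)}\cdot\frac{\sigma^2}{\epsilon^2}\right\}.$$

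Part 1 of Theorem A.3 follows by taking $\sigma=\epsilon/\sqrt T$, for which $n+D/\epsilon+V/\epsilon^2=2n$.

### B.2 PROOF OF THEOREM B.1

We begin with an informal picture, for one neuron and an error-free scheduler. Divide time into rounds, and try to repeat the same standard Gaussian direction, of length about $\sqrt d$, in every round.

- After a round, the scheduler knows $O(b)$ bits about the direction. A correction of length $O(\sqrt b)$ makes the direction exactly Gaussian again, given the scheduler's state.
- These corrections might all point the same way, and then the direction would be lost after $\sqrt{d/b}$ rounds. We insert rare pauses of every dyadic length, during which the walk moves at random. The corrections then add like martingale differences, and the direction lasts for nearly $d/b$ rounds.

For a randomized scheduler, the corrections depend on its seed. We absorb them into the noise of a single distribution that does not.

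Below, norms are Euclidean or Frobenius, information is measured in nats, and all spaces are standard Borel.

**Definition B.2** (Driven chain)**.** *Let $N=2^L$ with $L\ge1$. A driven chain is given by $Z_0=\phi_0(\zeta_0)$ and $Z_t=\phi_t(Z_{t-1},g_t,\zeta_t)$ for $t\in[N]$, with Borel maps $\phi_t$. Under its reference law $P$, the inputs $\zeta_0,\dots,\zeta_N,g_1,\dots,g_N$ are independent and $g_t\sim\mathcal N(0,I_d)$. Define*

$$h_{j,s}=\mathrm I(g_j;Z_s),\qquad J=\sum_{1\le j\le s\le N}h_{j,s},\qquad \mathsf{Far}=\Big\{\Big\|\sum_{t=1}^Ng_t\Big\|^2>\frac{N^2d}{32}\Big\},$$

*where the mutual information is computed under $P$. Put $h_{j,s}=0$ for $j\le0$.*

**Lemma B.3** (Hiding a drift)**.** *There is a distribution $\nu$ on $(\mathbb R^d)^N$, depending only on $N$ and $d$, with the following property. Take any driven chain and any Borel set $A$ of final states. Let $P'$ be obtained from $P$ by drawing $(g_1,\dots,g_N)$ from $\nu$, independently of the $\zeta_t$.*

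1. *If $0<m\le d$ and $P'(\{Z_N\in A\}\cap\mathsf{Far})\le2e^{-m}$, then $P(Z_N\in A)\le\frac18+2^{16}(L^3J+1)/m$.*
2. *If no input satisfies both $Z_N\in A$ and $\mathsf{Far}$, then $P(Z_N\in A)\le\frac18+2^{16}(LJ+1)/d$.*

We now prove the theorem from this lemma.

**Choice of the window.** Let $N=2^L$ be the largest power of two with

$$N\le\epsilon/\sigma\qquad\text{and}\qquad NL^p\le m/(2^{20}b).$$

For large $C$ we have $N\ge256$ and $N=\Omega(\min\{\epsilon/\sigma,(m/b)/\log^p(m/b)\})$. A *round* consists of $\tau=\lceil128\epsilon^2/(N\sigma)^2\rceil$ steps, and a *window* consists of $N$ rounds. Since $N\sigma\le\epsilon$,

$$N\tau\le\frac{129\,\epsilon^2}{N\sigma^2}\le\frac{\epsilon^2}{\sigma^2}.\tag{1}$$

Fix a window, starting at step $k_0$.

**Definition of the chain.** Let $O_t$ be the set of neurons that were not pending at step $k_0$ and were not refreshed in the first $t$ rounds. Let $Z_t=(\omega,W,S,B,O_t)$, with $W,S,B$ taken at step $k_0+t\tau$. Let $g_{i,t}$ be the displacement of neuron $i$ in round $t$, multiplied by $\sqrt{d/(\tau\sigma^2)}$.

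For each fixed $i$, this is a driven chain with $g_t=g_{i,t}$. The input $\zeta_0$ consists of $\omega$ and the trajectory up to step $k_0$. For $t\geq1$, the input $\zeta_t$ consists of the other neurons' increments in round $t$, together with the deviations of the $\tau$ increments of neuron $i$ from their average. Gaussian deviations are independent of their average, so the inputs are independent. Write $J_i$ for the resulting value of $J$.

**Bounding the information.** Fix $s\le N$ and let $\mathbf g=(g_{i,j})_{i\le n,\,j\le s}$. Then

$$\begin{aligned}
\sum_{i\le n}\sum_{j\le s}\mathrm I(g_{i,j};Z_s)&\le\mathrm I(\mathbf g;Z_s)\\
&\le\mathrm I(\mathbf g;W^{(k_0+s\tau)})+n(b+2)\ln2\\
&\le\frac{nd}2\ln\Big(1+\frac{N\tau\sigma^2}{d\epsilon^2}\Big)+n(b+2)\ln2\\
&\le3nb.
\end{aligned}$$

The first step uses independence of the $g_{i,j}$. The second uses that $\omega$ is independent of the trajectory and that $(S,B,O_s)$ takes at most $2^{n(b+2)}$ values. The third is the formula for a Gaussian channel, whose noise $W^{(k_0)}$ has variance at least $\epsilon^2$ per entry. The last uses Eq. 1 and $b\ge1$. Summing over $s$ gives

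$$\frac1n\sum_iJ_i\le3Nb.\tag{2}$$

**Counting refreshes.** Let $A_i$ be the set of final states with $i\in O_N\setminus B$. If $Z_N\in A_i$, then $v_i$ is the same at both ends of the window, and $i$ is pending at neither end. If $\mathsf{Far}$ also holds, the squared displacement of $w_i$ exceeds $\tau\sigma^2N^2/32\ge4\epsilon^2$. The scheduler then errs at one of the two ends.

For an error-free scheduler this is impossible. For a $\delta$-correct scheduler it has $P'$-probability at most $2\delta\le2e^{-m}$, because under $P'$ the trajectory is independent of $\omega$. In both cases, Lemma B.3 and Eq. 2 give

$$\frac1n\sum_iP(Z_N\in A_i)\le\frac18+\frac{2^{18}L^pNb}{m}\le\frac38.$$

At most $n/4$ neurons are pending at one of the two ends. Every other neuron with $Z_N\notin A_i$ was refreshed. So the window contains at least $3n/8$ refreshes in expectation.

By Eq. 1 and $T\ge\epsilon^2/\sigma^2$, there are at least $T/(2N\tau)\ge TN\sigma^2/(258\epsilon^2)$ disjoint windows. Hence $\mathbb E[R]=\Omega(nTN\sigma^2/\epsilon^2)$, as claimed. □

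### B.3 THE STEERED PROCESS

Fix a driven chain with $J<\infty$ and a unit vector $a=(a_0,\dots,a_L)$.

**Labels and rounds.** A *label* is a matrix $G$ with rows $G[0],\dots,G[L]\in\mathbb R^d$. Let $\gamma$ be the standard Gaussian law on labels. The dyadic intervals of depth $\ell\in\{0,\dots,L\}$ split $[N]$ into $2^\ell$ equal parts.

Our processes hold a state $Z$ and one or two labels. They run round $t$ as follows.

1. *Renewal.* For every dyadic interval $E$ that starts at $t$, draw a fresh $\eta_E\sim\mathcal N(0,I_d)$. Write it into row $\mathrm{depth}(E)$ of every label held.
2. *Direction.* If the round is *active*, set $g_t=\sum_\ell a_\ell G[\ell]$. If it is *passive*, draw a fresh $g_t\sim\mathcal N(0,I_d)$.
3. *Transition.* Draw a fresh $\zeta_t$ and set $Z_t=\phi_t(Z_{t-1},g_t,\zeta_t)$.

The renewal in round 1 overwrites every row.

**Reference pairs.** For $j\le s$, let $\pi_{j,s}$ be the law of $(Z_s,G)$ after rounds $1,\dots,s$, when round $j$ is active and all others are passive. For $j\le0$ all rounds are passive, so $\pi_{j,s}=\pi_{0,s}$ is a product law.

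Under $\pi_{j,s}$, the state has its $P$-law and $G\sim\gamma$. Moreover $\mathrm I(G;Z_s)\le h_{j,s}$, because for $j\ge1$ the label and the state are conditionally independent given $g_j$.

We use the transport inequality of Talagrand (1996): every law $\lambda$ on labels has a coupling $(G,H)$ with $\gamma$ such that $\mathbb E\|G-H\|^2\le2\,\mathrm{KL}(\lambda\|\gamma)$. Optimal couplings can be chosen measurably in $\lambda$ (Villani, 2009, Corollary 5.22).

Put $j(s,r)=s-2^r+1$. For $1\le s<N$ and $0\le r<L$, apply the inequality to the conditional law of $G$ given $Z$ under $\pi_{j(s,r),s}$. This gives a *departure law* $\Gamma_{s,r}$ of triples $(Z,G,H)$ with

$$(Z,G)\sim\pi_{j(s,r),s},\qquad(Z,H)\sim\pi_{0,s},\qquad\mathbb E\|G-H\|^2\le2h_{j(s,r),s}.\tag{3}$$

For $-2^r<s\le0$, let $\Gamma_{s,r}$ be the law of $(Z_0,0,0)$.

If $s'=s+2^r<N$, start from $\Gamma_{s,r}$ and run the rounds in $(s,s']\cap[N]$ passively, holding both labels. Call the result the *arrival law* $\Gamma'_{s',r+1}$. We have $j(s',r+1)=j(s,r)$, and a renewal cannot increase $\|G-H\|$. So under $\Gamma'_{s',r+1}$,

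$$(Z,G)\sim\pi_{j(s',r+1),s'},\qquad(Z,H)\sim\pi_{0,s'},\qquad\mathbb E\|G-H\|^2\le2h_{j(s,r),s}.\tag{4}$$

**The route.** Let $\alpha=15/16$ and $q_r=1/(15L2^r)$. The *nodes* are the pairs $(s,r)$ with $1\le s<N$ and $0\le r\le L$, ordered lexicographically. There are three kinds of edges.

| Edge | Range | Flow | Rounds run |
|---|---|---|---|
| short: $(s,r)\to(s,r+1)$ | $1\le s<N$, $r<L$ | $\alpha(1-q_r)$ | none |
| long: $(s,r)\to(s+2^r,r+1)$ | $-2^r<s<N$, $r<L$ | $\alpha q_r$ | $(s,s+2^r]\cap[N]$, passively |
| active: $(s,L)\to(s+1,0)$ | $0\le s<N$ | $\alpha$ | $s+1$, actively |

An edge is *initial* if $s\le0$. It is *final* if the first coordinate of its head is at least $N$. Every node has inflow and outflow $\alpha$, and the initial edges carry total flow $\alpha(1+\sum_{r<L}2^rq_r)=1$.

The *route* picks an initial edge with probability equal to its flow. At each node it picks an outgoing edge in proportion to flow, and it stops after a final edge. These choices use their own independent randomness. Thus each edge is used with probability equal to its flow, and each round is run exactly once.

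Let $\mathsf{Many}$ be the event that at least $N/2$ rounds are active. Each round is passive with probability $1/16$, so Markov's inequality gives

$$\Pr[\mathsf{Many}]\ge7/8.\tag{5}$$

**The process.** The steered process starts from $Z_0$, with all labels zero, and follows the route. At each node it holds a pair $(Z,G)$. On an active edge it runs the active round.

At a node $(s,r)$ with $r<L$, it first draws $H$ from its conditional law given $(Z,G)$ under $\Gamma_{s,r}$. Then:

- On a long edge, it runs the passive rounds, holding $G$ and $H$.
- On a short edge, it keeps $(Z,H)$ and redraws $G$ from its conditional law given $(Z,H)$ under $\Gamma'_{s,r+1}$.

On reaching the next node, it discards $H$. We write $Q$ for the law of this process.

**Lemma B.4** (Marginals)**.** *Condition on the route entering node $(s,r)$ by a given edge. Then $(Z,G)\sim\pi_{j(s,r),s}$ on arrival. If $r\ge1$, the arriving triple has law $\Gamma'_{s,r}$. Moreover, $Z_N$ has the same law under $Q$ as under $P$.*

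*Proof.* We use induction over the nodes. Initial edges deliver the stated laws by definition. Given that a node $(s,r)$ is visited, its outgoing edge is independent of everything computed so far. By induction, $(Z,G)\sim\pi_{j(s,r),s}$ conditionally on each outgoing edge.

If $r<L$, the departing triple therefore has law $\Gamma_{s,r}$. A long edge delivers $\Gamma'_{s+2^r,r+1}$ by definition. On a short edge we have $(Z,H)\sim\pi_{0,s}$ by Eq. 3. By Eq. 4, this is also the law of $(Z,H)$ under $\Gamma'_{s,r+1}$, so redrawing $G$ delivers $\Gamma'_{s,r+1}$.

If $r=L$, then $j(s,L)\le0$ and $(Z,G)\sim\pi_{0,s}$. The active round turns this law into $\pi_{s+1,s+1}$.

The same reasoning shows that every final edge ends with a state having the $P$-law of $Z_N$. □

### B.4 BOUNDING THE LABEL MOVE

For the analysis we track a *virtual label*

$$U=\begin{cases}G,&\text{at nodes and on active edges;}\\ H,&\text{on short edges;}\\ H+(G-H)/q_r,&\text{on long edges from level }r.\end{cases}$$

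A renewal writes $\eta_E$ into the corresponding row of $U$ in every case. Otherwise $U$ changes only when a short or long edge begins or ends. At the two ends of an edge from level $r$, the changes are

$$\kappa_x^+=\Big(\frac{\chi}{q_r}-1\Big)(G-H)\quad\text{on leaving node }x,\qquad \kappa_y^-=-\Big(\frac{\chi}{q_r}-1\Big)(G-H)\quad\text{on entering node }y.$$

Here $\chi$ is the indicator that the edge is long, and $G,H$ take their values at that moment. We set these changes to zero at unvisited nodes and at the ends of active edges.

Let $\kappa_s=\sum_r(\kappa^+_{(s,r)}+\kappa^-_{(s,r)})$ be the total correction after round $s$. Let $U_t$ be the virtual label just after the renewal in round $t$. If $E$ is the dyadic interval of depth $\ell$ containing $t$, then

$$U_t[\ell]=\eta_E+\sum_{s\in E,\ s<t}\kappa_s[\ell].\tag{6}$$

**Lemma B.5** (Label move)**.** *For every family $\mathcal F$ of disjoint subsets of $[N-1]$,*

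$$\sum_{E\in\mathcal F}\mathbb E_Q\Big\|\sum_{s\in E}\kappa_s\Big\|^2\le240LJ.$$

*Proof.* **Forward changes.** Condition on visiting a node $y$ at level $r<L$, and on everything computed before its outgoing edge is chosen, including $H$. This determines $\kappa_x^+$ for all $x<y$, while $\chi$ is Bernoulli with mean $q_r$. So $\kappa_y^+$ has conditional mean zero. Hence the $\kappa^+_x$ are pairwise orthogonal in $L^2(Q)$.

**Backward changes.** Condition on visiting a node $x$ at level $r+1$, and on the arriving triple. By Lemma B.4, the two incoming edges deliver the same law. So the indicator of arrival by the long edge is still Bernoulli with mean $q_r$, and $\kappa_x^-$ has conditional mean zero. The rest of the process is conditionally independent of that indicator. Hence $\kappa^-_x$ is orthogonal to $\kappa^-_y$ for every $y>x$.

**Second moments.** We have $\mathbb E(\chi/q_r-1)^2\le1/q_r$. By Eqs. 3 and 4, both $\kappa^+_{(s,r)}$ and $\kappa^-_{(s+2^r,r+1)}$ have second moment at most $2h_{j(s,r),s}/q_r$. For either choice of sign,

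$$\begin{aligned}
\sum_x\mathbb E\|\kappa_x^\pm\|^2&\le30L\sum_{j\ge1}\ \sum_{r:\ j+2^r-1\le N}2^r\,h_{j,\,j+2^r-1}\\
&\le60L\sum_{j\ge1}\sum_{s=j}^Nh_{j,s}\ =\ 60LJ.
\end{aligned}$$

The first step substitutes the value of $q_r$. For the second, data processing shows that $h_{j,s}$ is non-increasing in $s\ge j$. For $r\ge1$, the quantity $2^{r-1}h_{j,j+2^r-1}$ is therefore at most the sum of $h_{j,s}$ over $j+2^{r-1}\le s<j+2^r$. These ranges are disjoint, and they omit the term $s=j$ that accounts for $r=0$.

Finally, split each sum in the lemma into its forward and backward parts. Orthogonality and $\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2$ give the bound $2(60+60)LJ$. □

### B.5 BOUNDING THE DIVERGENCE

In this section, take $a_0=1/\sqrt2$ and $a_\ell=1/\sqrt{2L}$ for $\ell\ge1$.

**Definition of $\nu$.** Draw a route, and independent vectors $\widehat\eta_E\sim\mathcal N(0,I_d)$ for all dyadic intervals $E$. In passive rounds, draw $g_t\sim\mathcal N(0,I_d)$ afresh. In active rounds, put

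$$g_t=\sum_{E\ni t}a_{\mathrm{depth}(E)}\,\widehat\eta_E.\tag{7}$$

Let $\nu$ be the law of $(g_1,\dots,g_N)$. It does not depend on the chain.

The *record* of this experiment lists the route, the $\widehat\eta_E$, the passive $g_t$, and all the $\zeta_t$. It determines the whole input. We also write $P'$ for the law of the record.

**Lemma B.6** (Divergence)**.** *In the steered process, one can define vectors $\widehat\eta_E$ so that Eq. 7 holds in every active round and the law $\widehat Q$ of the record satisfies*

$$\mathrm{KL}(\widehat Q\,\|\,P')\le240L^3J.$$

*Proof.* If $E$ has depth $\ell\ge1$ and is the right half of its parent, let $E'$ be the left half and define

$$\theta_E=\frac1{a_\ell}\sum_{\ell'<\ell}a_{\ell'}\sum_{s\in E'}\kappa_s[\ell'].$$

For every other interval, put $\theta_E=0$. Set $\widehat\eta_E=\eta_E+\theta_E$.

Let $F\ni t$ be the dyadic interval of depth $\ell'$. The set $\{s\in F:s<t\}$ is the disjoint union of the intervals $E'$, taken over the right halves $E\ni t$ of depth greater than $\ell'$. Together with Eq. 6, this gives

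$$\sum_{\ell'}a_{\ell'}U_t[\ell']=\sum_{E\ni t}a_{\mathrm{depth}(E)}\widehat\eta_E.$$

Since $U_t=G$ in an active round, Eq. 7 follows.

Now reveal the record in order: first the route and $\zeta_0$, and then the variables of each round. Condition on everything generated earlier, including the labels. The shift $\theta_E$ is determined before $\eta_E$ is drawn, so $\widehat\eta_E$ has conditional law $\mathcal N(\theta_E,I_d)$. Every other entry has the same conditional law as under $P'$. Therefore

$$\begin{aligned}
\mathrm{KL}(\widehat Q\,\|\,P')&\le\frac12\sum_E\mathbb E\|\theta_E\|^2\\
&\le L\sum_{\ell=1}^L\ \sum_{\text{left halves }E'\text{ of depth }\ell}\mathbb E\Big\|\sum_{s\in E'}\kappa_s\Big\|^2\\
&\le240L^3J.
\end{aligned}$$

The first step is the chain rule, with convexity of KL used to remove the conditioning on variables outside the record. The second uses Cauchy–Schwarz, $\|a\|=1$ and $a_\ell^{-2}=2L$. The third applies Lemma B.5 at each depth. □

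### B.6 PROOF OF LEMMA B.3

We may assume $J<\infty$. We use the Chernoff bound

$$\Pr[\chi_d^2\le d/4]\le\big(\tfrac14e^{3/4}\big)^{d/2}\le e^{-d/4}.\tag{8}$$

**Proof of Part 1.** Take $a$ and $\nu$ from Section B.5, and let $\mathcal E=\{Z_N\in A\}\cap\mathsf{Many}$. By Lemma B.4 and Eq. 5,

$$\widehat Q(\mathcal E)\ge P(Z_N\in A)-1/8.$$

Under $P'$, condition on a route in $\mathsf{Many}$. Then $\sum_tg_t$ is a centered isotropic Gaussian. The term $\widehat\eta_{[N]}$ alone contributes variance at least $N^2/8$ per coordinate. By Eq. 8, $\mathsf{Far}$ fails with probability at most $e^{-d/4}$. Hence

$$P'(\mathcal E)\le2e^{-m}+e^{-d/4}\le3e^{-m/4}.$$

Data processing for the indicator of $\mathcal E$ gives

$$\widehat Q(\mathcal E)\ln\frac1{P'(\mathcal E)}\le\mathrm{KL}(\widehat Q\|P')+\ln2.$$

With Lemma B.6, we obtain $\widehat Q(\mathcal E)\le4(240L^3J+\ln6)/m$. This proves Part 1.

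**Proof of Part 2.** Run the steered process with $a=(1,0,\dots,0)$, and let $M$ be the number of active rounds. By Eq. 6, we have $\sum_tg_t=X+Y$, where

$$X=M\eta_{[N]}+\sum_{t\text{ passive}}g_t,\qquad Y=\sum_{t\text{ active}}\ \sum_{s<t}\kappa_s[0].$$

Given a route in $\mathsf{Many}$, the vector $X$ is a centered isotropic Gaussian with variance at least $N^2/4$ per coordinate. So $\|X\|>N\sqrt d/4$, except with probability $e^{-d/4}\le4/d$.

Next, $\|Y\|\le\sum_{t\le N}\|\sum_{s<t}\kappa_s\|$. Lemma B.5 gives $\mathbb E\|Y\|^2\le240N^2LJ$. So $\|Y\|<N\sqrt d/16$, except with probability $61440LJ/d$.

When both bounds hold, so does $\mathsf{Far}$, because $(3/16)^2>1/32$. By Lemma B.4, the hypothesis and Eq. 5,

$$P(Z_N\in A)=Q(Z_N\in A)\le Q(\text{not }\mathsf{Far})\le\frac18+\frac{61440LJ+4}{d}.\qquad\square$$

## C SCHEDULERS WITH SMALL MEMORY

In this section, we show that both terms of Theorem B.1 are attained, up to its logarithmic factor. The ingredients are classical: coverings of low multiplicity (Erdős & Rogers, 1962), coding with side information (Wyner & Ziv, 1976), and random projection (Johnson & Lindenstrauss, 1984).

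### C.1 MAIN RESULT

**Theorem C.1** (Upper bounds)**.** *The following schedulers exist, all with empty pending sets.*

1. *For $b\ge C\log(2d)$, a deterministic error-free scheduler with overhead $O(1+d/b)$.*
2. *For $0<\delta\le1/2$, $d'=\lceil4\ln(T/\delta)\rceil$ and $b\ge C\log(2d')$, a $\delta$-correct scheduler with overhead $O(1+d'/b)$.*
3. *For $b\ge\lceil\log_2(1+\epsilon/\sigma)\rceil$, a deterministic error-free scheduler with $\mathbb E[R]\le2nT\sigma/\epsilon$ on the Gaussian walk with step size $\sigma$.*

When $\delta\le1/T$, we have $d'=O(\ln(1/\delta))$. So Parts 1 and 2 give Part 2 of Theorem A.3.

### C.2 PROOF OF THEOREM C.1

The scheduler remembers a ball that contains both $v_i$ and $w_i$. Since it can read $w_i$, it only has to identify that ball among the few that contain $w_i$.

**Proof of Part 1.** Put $\epsilon_0=\epsilon/2$ and $\beta=\min\{1/4,b/(16d)\}$. Scale the set $\Lambda$ of Lemma C.2 below by $\epsilon_0$. In the notation of that lemma, $e^{5\beta d}\le2^{b/2}$, and $3\lambda\le2^{b/2}$ because $b\ge C\log(2d)$. So every point has at most $2^b$ centers within distance $\epsilon_0$.

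Consider one neuron. At initialization and at each refresh, choose a center $z\in\Lambda$ within $(1-\beta)\epsilon_0$ of its weight. Refresh as soon as $\|w-z\|>\epsilon_0$. The memory holds the lexicographic rank of $z$ among the centers within $\epsilon_0$ of $w$. At step $k$, the scheduler decodes $z$ using $w^{(k-1)}$ and encodes the current center using $w^{(k)}$. Both $v$ and $w$ are within $\epsilon_0$ of $z$, so it never errs.

Define the potential $\Psi_k=\|w^{(k)}-z^{(k)}\|^2\in[0,\epsilon_0^2]$. Let $\chi_{k+1}$ indicate a refresh at step $k+1$. Whether or not a refresh occurs,

$$\Psi_{k+1}+\beta\epsilon_0^2\chi_{k+1}\le\min\{\epsilon_0^2,\ \|w^{(k+1)}-z^{(k)}\|^2\}.$$

Condition on the past, and let $\mu$ and $u$ be the conditional mean and total variance of the next increment. The right side has conditional expectation at most $\Psi_k+3\epsilon_0\|\mu\|+u$. To see this, expand the square if $\|\mu\|\le\epsilon_0$, and use the first term of the minimum otherwise. Summing over steps and neurons gives

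$$\mathbb E[R]\le\beta^{-1}\big(n+6D/\epsilon+4V/\epsilon^2\big).$$

**Proof of Part 2.** Let the seed be a $d'\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/d')$ entries. Run Part 1 on the vectors $\Pi w_i$, with tolerance $\epsilon/2$.

An error at $(i,k)$ requires some $k'<k$ for which $x=w_i^{(k)}-w_i^{(k')}$ satisfies $\|x\|>\epsilon$ and $\|\Pi x\|\le\epsilon/2$. By Eq. 8, this has probability at most $Te^{-d'/4}\le\delta$.

For fixed $x$, we have $\mathbb E\|\Pi x\|^2=\|x\|^2$ and $\mathbb E\|\Pi x\|\le\|x\|$. So for a trajectory independent of $\Pi$, the projected drift and variance have expectations at most $D$ and $V$.

**Proof of Part 3.** Give each neuron a counter, and add $\lceil\|w_i^{(k)}-w_i^{(k-1)}\|/\sigma\rceil$ to it at step $k$. When it exceeds $\epsilon/\sigma$, refresh the neuron and reset the counter to zero. The triangle inequality gives correctness. The expected increment is at most 2, which gives the bound on $R$. □

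### C.3 SPARSE COVER

We include the standard random covering argument for completeness.

**Lemma C.2** (Sparse cover)**.** *Let $0<\beta\le1/4$ and $\lambda=1+d\ln\lceil2\sqrt d/\beta\rceil$. There is a set $\Lambda\subset\mathbb R^d$ such that every point is within distance $1-\beta$ of some element of $\Lambda$, and within distance $1$ of at most $3\lambda e^{5\beta d}$ elements.*

*Proof.* On the torus $(\mathbb R/4\mathbb Z)^d$, take a grid with $q=\lceil2\sqrt d/\beta\rceil$ points per side. Every point is within $\beta$ of the grid. Draw a Poisson process whose expected count in a ball of radius $1-2\beta$ is $\lambda$. Its expected count in a ball of radius $1+\beta$ is

$$\lambda'=\lambda\Big(\frac{1+\beta}{1-2\beta}\Big)^d\le\lambda e^{5\beta d}.$$

Around a fixed grid point, the smaller ball is empty with probability $e^{-\lambda}$. The larger ball contains more than $3\lambda'$ points with probability at most $e^{(e-4)\lambda'}\le e^{-\lambda}$. Since $2q^de^{-\lambda}<1$, some outcome avoids both events at all grid points. Extend it periodically and apply the triangle inequality. □

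### C.4 EXAMPLES

**Comparing the bounds at every step size.** Suppose $m\geq2$ and $C\log m\le b\le m/C$, with $0<\delta\le1/T$ in the $\delta$-correct case. Let $\sigma$ and $T$ be as in Theorem B.1. Parts 1 and 2 of Theorem C.1 give refresh rate $O((m/b)\sigma^2/\epsilon^2)$. If $\sigma/\epsilon$ is smaller than $(m/b)\sigma^2/\epsilon^2$, then $\epsilon/\sigma\le m/b$, and the counter of Part 3 fits in $b$ bits. So Theorem B.1 is tight up to a factor $O(\log^p(m/b))$ for all these step sizes.

**Comparing with a full copy.** Take $d\ge Cb$, $\sigma=\epsilon b/d$ and $T\ge(d/b)^2$. With $\Theta(d)$ bits per neuron, the refresh rate is $O((b/d)^2)$. With $b$ bits, every error-free scheduler has rate $\Omega((b/d)/\log(d/b))$. This is within a logarithm of the rate obtained by adding up step lengths, so the quadratic saving from cancellation is lost.

**An explicit scheduler at the threshold.** The proof of Part 1 also works for the grid of mesh $\epsilon_0/\sqrt d$, with $\beta=1/2$. Store the integer offset between the center and the grid point nearest to $w_i$. This offset has $\ell_1$ norm at most $3d/2$, so a signed unary code uses $O(d)$ bits. We obtain constant overhead with $O(d)$ arithmetic and rounding operations per changed neuron.

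**Batch updates.** Suppose that rehashing $r$ neurons together costs $rt_r$, with $t_r$ non-increasing. The total cost is then at least $t_nR$, so Theorem B.1 also bounds the update time under any batching rule.

## D RELATED WORK

### D.1 LAZY MAINTENANCE

MONGOOSE adapts the lazy updates of Cohen et al. (2019). Lee & Vempala (2021) describe a related dyadic schedule. These methods retain old iterates and minimize update time. The ball used in Section C is a safe zone, in the spirit of geometric monitoring (Sharfman et al., 2006). We are not aware of an earlier lower bound relating the memory of such a scheduler to its refresh rate.

### D.2 SPARSE COVERS AND SIDE INFORMATION

The closest geometric result is due to Filtser (2020). In every partition of $\mathbb R^d$ into sets of diameter at most $1$, some ball of radius $1/K$ meets more than $(1+\frac1{2K})^d$ parts. Filtser and Czumaj et al. (2022) give nearly matching constructions. Davies et al. (2021) use lattices to encode a vector for a decoder that holds a nearby vector.

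The partition bound explains the ratio $d/b$ for a scheduler that stores the name of one fixed region. Theorem B.1 covers schedulers that rewrite their memory arbitrarily at every step, pool it across neurons, and sometimes err. It also charges them only for their average behavior on a random walk, so they may refresh on every unusual trajectory.

### D.3 STREAMING LOWER BOUNDS

Deterministic norm estimation needs linear space (Alon et al., 1999), and error probability $\delta$ costs a factor $\log(1/\delta)$ (Jayram & Woodruff, 2013). The threshold $\Theta(m)$ has the same form. In those problems, however, the algorithm cannot read the current vector, and Section C relies on that access.

Our quantity $J$ is an unconditioned variant of the streaming information cost of Braverman et al. (2020), which Braverman et al. (2024) extended to several passes. The forward–backward argument of Lemma B.5 follows the idea of Lyons & Zheng (1988), used for Markov type by Naor et al. (2006). Those works treat reversible processes. A scheduler cannot be run backward, and the route of Section B.3 is what supplies the decomposition here. Lemma B.6 uses the standard entropy bound for an adapted Gaussian shift (see Lehec, 2013).

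## E DISCUSSIONS

The lower bound concerns the invariant $\|w_i-v_i\|_2\le\epsilon$ on which the analysis of MONGOOSE rests. It does not rule out a heuristic that gives good recall on particular training runs without keeping this invariant. A trigger that consults stored hash codes and does keep the invariant is covered, with the codes counted in $b$.

Two questions remain open. One is whether the factors of $\log(m/b)$ can be removed. The other is whether overhead $O(m/b)$ can be reached in polynomial time for all $b\ge C\log m$, since the cover in Lemma C.2 is not explicit.
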